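# The Price of One Round in Aggregating Mixture-of-Experts across Machines with Different Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the aggregation of softmax mixture-of-experts (MoE) models when the machines observe different experts and the covariate law is unknown. The main result quantifies the price of using a single round of communication. Consider a fixed number of machines, each holding one known expert and $n$ observations of nondegenerate sub-Gaussian covariates in dimension $d$. Let $R$ bound the normalized gate slopes, with $R$ large, $d\ge CR^2$ and $n\ge e^{CR^2}d^C$. For every message length between $Cd\log n$ and $\min\{(d/(CR^2))^{cR^2},n^{1/4}\}$ bits, the minimax squared Hellinger risk of one-shot aggregation is $e^{\Theta(R^2)}d/n$. The centralized rate $d/n$ is attained in one round with $d^{O(R^2\log^4R)}\log n$ bits, and in two rounds with $O(d^2\log n)$ bits. The short-message bound is achieved by normalizing the local gates and placing them in one softmax. Given separated experts and accurate local fits, this estimator also recovers the global model and its number of experts when the machines hold arbitrary unknown subsets of the experts.

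**Keywords:** Mixture-of-Experts; Model Aggregation; One-Shot Federated Learning; Communication Complexity; Minimax Risk; Density Ratio Model

## 1 Introduction

Sites that collect data separately seldom see the same subpopulations. In a mixture-of-experts model, this means that each site can fit only some of the experts. The global gating network must then choose between experts that may never have appeared together on any machine.

Chamroukhi and Pham (2023) aggregate local MoE models in one round, by an optimal transport reduction (OT-RED) of their weighted average. They prove consistency when every machine estimates the same $K$-expert model. They also experiment with machines that see three experts out of five. Their theorem does not cover this case, and their experiment shows a gap to the centralized fit.

We ask whether such a gap is a defect of the aggregation rule or a cost of using one round. Both effects occur. The weighted average has the wrong gates, and a local normalization repairs this. In the worst case there remains a loss that is exponential in the squared size of the gate slopes. No one-shot method avoids it unless its messages are far longer than the model, whereas a second round removes it.

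**Related work.** Mixture reduction for identically distributed machines is analyzed by Zhang and Chen (2022) and Zhang, Tan and Chen (2024). FlexOlmo (Shi et al., 2025) concatenates separately trained router rows, and makes them comparable through a frozen expert shared by all sites. We assume no shared expert.

The equivalence between softmax models and exponential tilts of an unknown law is classical (Anderson, 1979; Qin, 1998). Tilting a sample to prescribed moments is entropy balancing (Hainmueller, 2012). Han et al. (2021) use it across sites, with moments broadcast by a target site. For a machine with one expert, our normalization is this device with target zero, and we do not claim the device as new.

Communication lower bounds for estimation are given by Duchi et al. (2014), Braverman et al. (2016), Barnes et al. (2020) and Dudeja and Hsu (2024), for identically distributed machines. Interaction is known to help in structured mean estimation (Acharya et al., 2022), in classification with adversarially split data (Kane et al., 2019), and in large-margin learning with constraints on each sample (Dagan and Feldman, 2020). Our bound concerns a well-specified smooth model with arbitrarily large local samples, and comes with nearly matching protocols. Its proof is a statistical version of the index problem (Kremer et al., 1999). Our long messages are polynomial summaries, as in Huggins et al. (2017), used in a Newton step, as in Jordan et al. (2019). Here the polynomial approximation affects only the variance, so its degree does not grow with $n$.

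### 1.1 Mixture-of-Experts context

For $x\in\mathbb R^d$, write $\tilde x=(1,x)$ and $e_0=(1,0,\dots,0)$. A softmax MoE has conditional density
$$
f(y|x)=\sum_{k=1}^K\pi_k(x;\alpha)\,\varphi(y|x;\beta_k),\qquad
\pi_k(x;\alpha)=\frac{e^{\alpha_k\cdot\tilde x}}{Z_\alpha(x)},\qquad
Z_\alpha(x)=\sum_ke^{\alpha_k\cdot\tilde x}.
$$
We call the $\alpha_k$ the *rows* of the gate. Each row consists of an intercept and a slope. Adding one vector to all rows gives another *representation* of the same gate.

### 1.2 Main contributions

i) For one known expert per machine, in the regime stated in the abstract, we determine the minimax one-shot risk up to the constant in the exponent. We also determine the exponent of $d$ in the message length needed for the centralized rate, up to a factor $O(\log^4R)$ (Theorem 4.1).

ii) For arbitrary unknown subsets of experts, we give a one-shot estimator with a finite-sample bound, assuming separated experts and accurate local fits of the correct order (Theorem 3.2). It needs neither a supporting sample nor overlap between the subsets.

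iii) We show that OT-RED can miss the true gate in this setting even when the local models are exact (Proposition 2.2).

All proofs are in the Appendix.

## 2 Aggregating mixture-of-experts with different local experts

### 2.1 Problem setting

Subpopulation $k\in[K]$ has covariate law $P_k$ and response density $\varphi(y|x;\beta_k)$. Machine $m\in[M]$ holds $n$ independent observations from the mixture of these subpopulations with proportions $\rho_{mk}$. The machines are independent, the labels are not observed, and $n$ is even. Write
$$
A_m=\{k:\rho_{mk}>0\},\quad \mu_m=\sum_k\rho_{mk}P_k,\quad \rho_k=\frac1M\sum_m\rho_{mk}>0,\quad \mu=\sum_k\rho_kP_k .
$$
The target $f^*$ is the conditional density of the pooled population, whose gates are $\pi_k^*=\rho_k\,dP_k/d\mu$. The local gates are $\pi_{mk}=\rho_{mk}\,dP_k/d\mu_m$.

**A1.** There is an unknown law $\nu$ with mean zero, covariance at least $\kappa I$ for some $\kappa>0$, and $\Lambda(v):=\log E_\nu e^{v\cdot x}\le\sigma^2\|v\|^2$ for all $v$, such that
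$$
P_k(dx)=e^{\theta_k\cdot x-\Lambda(\theta_k)}\nu(dx),\qquad\|\theta_k\|\le R .
$$

Under A1 all the gates are softmax gates. Conversely, A1 holds for every softmax MoE with sub-Gaussian covariates that surround the origin.

**Proposition 2.1.** *Suppose that $\pi^*$ is a softmax gate with rows of norm at most $s$. Suppose also that $E_\mu e^{(u\cdot x)^2/s^2}\le2$ and $\mu(u\cdot x\ge1/s)\ge1/s$ for every unit vector $u$. Then A1 holds with $\kappa,\sigma,R$ depending only on $s$ and $K$.*

### 2.2 Key challenge: the weighted average has the wrong gates

The average of the exact local models has gates $a_k=M^{-1}\sum_m\pi_{mk}$. Under the separation conditions of Chamroukhi and Pham (2023), and with exact expectations, OT-RED returns the true experts and a maximizer of
$$
\alpha\longmapsto E_\mu\sum_ka_k(x)\log\pi_k(x;\alpha).\tag{1}
$$

**Proposition 2.2.** *Assume A1 and that $\pi^*$ is not constant. The true gate does not maximize (1) in either of the following cases:*

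*(a) every machine holds one expert;*

*(b) $K=2$ and the proportions $\rho_{m1}$ are not all equal.*

The correct weight of a machine depends on $x$, and the local conditional densities need not reveal it.

### 2.3 The proposed aggregation strategy

Instead of setting one row to zero, we choose the representation of each local gate by the equation
$$
E_{\mu_m}\big[\tilde x/Z_\alpha(x)\big]=e_0.\tag{2}
$$

**Proposition 2.3.** *Under A1, the only representation of the gate of machine $m$ that satisfies (2) is*
$$
\alpha_{mk}=(\log\rho_{mk}-\Lambda(\theta_k),\ \theta_k),\qquad k\in A_m .
$$
*The rows $\alpha_k^*=(\log\rho_k-\Lambda(\theta_k),\theta_k)$ represent $\pi^*$, and*
$$
e^{\alpha_k^*\cdot\tilde x}=\frac1M\sum_{m:\,k\in A_m}e^{\alpha_{mk}\cdot\tilde x}.
$$

Thus $f^*$ is obtained exactly by placing all the local experts, with their normalized rows, in a single softmax.

## 3 Estimator reduction via gate normalization

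### 3.1 Construction of the estimator

Let $\rho_0>0$ be a lower bound on the nonzero $\rho_{mk}$, and set $D_0=1+R+\sigma^2R^2+\log(1/\rho_0)$. Then $\|\alpha_{mk}\|\le D_0-1$. We write $\hat E$ for the average over the second half of a machine's sample.

**Definition 3.1 (Normalized reduction estimator).** Fix a threshold $\tau>0$.

1. Each machine fits a MoE on the first half of its sample, obtaining rows $\check\alpha_k$ and experts $\hat\beta_{mk}$.
2. It finds the minimizer $\hat t$ of the convex function
$$F(t)=\hat E\big[e^{t\cdot\tilde x}/Z_{\check\alpha}(x)\big]-t\cdot e_0 .$$
It sends its experts and the rows $\hat\alpha_{mk}$ obtained by projecting $\check\alpha_k-\hat t$ on the ball of radius $D_0$. If $F$ has no unique minimizer, it sends zero rows.
3. The server links experts at distance less than $\tau$. In each connected component it averages the experts and the slopes, and takes the intercept $\log(M^{-1}\sum e^{\hat\alpha_{mk}\cdot e_0})$.

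We denote the result by $(\bar\alpha_k,\bar\beta_k)_k$.

The message has $d+1$ more numbers than the local model. The server is given neither $K$ nor the sets $A_m$.

### 3.2 Rate of convergence

**A2.** Distinct experts satisfy $\|\beta_j-\beta_k\|\ge2\tau$.

**A3.** The fit on machine $m$ has $|A_m|$ experts. For some labeling and some representation of its gate, the vector $\xi_m$ of all the errors $\hat\beta_{mk}-\beta_k$ and $\check\alpha_k-\alpha_{mk}$ satisfies $E\|\xi_m\|^2\le\varepsilon^2$ and $\|E\xi_m\|\le\varepsilon_b$.

The labeling and representation in A3 may depend on the first half-sample and on the truth. The machine need not know them.

**Theorem 3.2.** *Assume A1–A3. Let $\delta^2=\varepsilon^2+d/n$, and let $M_k$ be the number of machines holding expert $k$. On an event $\mathcal G$ of probability at least $1-4M\varepsilon^2/\tau^2$, the server finds exactly $K$ experts. After relabeling,*
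$$
E\Big[\big(\|\bar\alpha_k-\alpha_k^*\|^2+\|\bar\beta_k-\beta_k\|^2\big)\mathbf 1_{\mathcal G}\Big]\le Ce^{CR^2}\min\Big\{\delta^2,\ \frac{\delta^2}{M_k}+\varepsilon_b^2+d^3\delta^4\Big\}
$$
*for every $k$, where $C$ depends only on $\kappa,\sigma,\rho_0$.*

Suppose that $R$ is fixed, $\varepsilon^2$ and $\varepsilon_b$ are $O(d/n)$, and $M_k\le n/d^4$. The bound is then $O(d/(nM_k))$, the parametric rate for the pooled observations of expert $k$. It does not depend on how the sets $A_m$ intersect.

## 4 Communication cost of the centralized rate

We now show that the factor $e^{CR^2}$ is forced by the single round, even for prediction.

Fix $K\ge2$. Let $\mathcal P(d,R)$ consist of the instances of A1 with $\kappa=1$, $\sigma^2=2$ and $M=K$, in which machine $k$ holds only expert $k$. The experts are known and equal to $\mathcal N(k,1)$, so that only the gate has to be learned. The loss is
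$$
\mathcal L(\hat f)=E_{x\sim\mu}\int\Big(\sqrt{\hat f(y|x)}-\sqrt{f^*(y|x)}\Big)^2dy\le 2 .
$$
In a *one-shot protocol*, each machine sends $B\ge1$ bits computed from its data and from shared randomness. The server may output any conditional density, and computation is unrestricted. Let $\mathcal R(B)$ be the infimum of $\sup_{\mathcal P(d,R)}E\mathcal L$ over these protocols.

**Theorem 4.1 (The price of one round).** *There are constants $c,C>0$, depending only on $K$, such that the following holds for $R\ge C$, $d\ge CR^2$ and $n\ge e^{CR^2}d^C$.*

*(i) If $B\ge Cd\log n$, then $\mathcal R(B)\le e^{CR^2}d/n$.*

*(ii) If $B\le\min\{(d/(CR^2))^{cR^2},\,n^{1/4}\}$, then $\mathcal R(B)\ge e^{cR^2}d/n$. This remains true if machine $K$ sends its whole sample.*

*(iii) If $B\ge d^{CR^2\log^4R}\log n$, then $\mathcal R(B)\le Cd/n$.*

*(iv) A protocol with two rounds, separated by one broadcast from the server, has risk at most $Cd/n$ with messages of $Cd^2\log n$ bits.*

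*The protocols in (i), (iii) and (iv) output a $K$-expert softmax MoE.*

Parts (i) and (ii) show that normalization is minimax optimal, up to the constant in the exponent, against protocols with much longer messages. The constants in (iii) and (iv) do not depend on $R$. Some restriction of $B$ in terms of $n$ is needed in (ii), since the machines could otherwise send their samples.

In particular, take $R$ large, $d\ge R^4$ and $d^{C'R^2}\le n\le e^d$. The shortest one-shot message length $B^*$ that gives risk $Cd/n$ then satisfies
$$
d^{\,c'R^2}\le B^*\le d^{\,C'R^2\log^4R},
$$
with $c',C'$ depending only on $K$. The gate itself has only $(K-1)(d+1)$ parameters.

The lower bound concentrates the last machine on one of $d^{\Omega(R^2)}$ possible regions. The other machines do not know which region it is, and cannot describe their covariate law on all of them. The upper bound (iii) shows that weighted moments of degree $O(R^2\log^4R)$ describe every relevant region well enough.

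## 5 Conclusion and discussion

Under A1–A3, machines that hold different experts can be aggregated in one round with messages of the size of their models. In the class $\mathcal P(d,R)$ this costs a factor $e^{\Theta(R^2)}$ in risk. The factor disappears with a second round, or with messages whose length is a power of $d$ growing nearly as $R^2$.

The constants in the exponents are not matched, and the factor $\log^4R$ may not be needed. We have assumed that the machines differ only through their expert proportions and that the local orders are correct. Allocations that also depend on the covariates remain open.

## Appendix A: Proofs

Constants may change from line to line. We write $\Gamma$ for any quantity $Ce^{CR^2}$, where $C$ has the dependence allowed by the statement being proved.

We repeatedly use the Marcinkiewicz–Zygmund inequality: an average of $n$ centered i.i.d. Euclidean vectors has $L^8$ norm at most $Cn^{-1/2}$ times that of one term, with $C$ universal.

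### A.1 Proofs of Propositions 2.1–2.3

**Proposition 2.1.** Let $Z=Z_\alpha$ for the given rows. Every fixed moment of $Z$ and of $1/Z$ under $\mu$ is bounded in terms of $s$ and $K$. Put $G(v)=E_\mu[e^{v\cdot x}/Z]$, and choose $C$ with $\mu(Z>C)\le1/(2s)$. Then $G(v)\ge e^{\|v\|/s}/(2sC)$, while $G(0)$ is bounded. Hence $G$ has a minimizer $v^*$ of bounded norm, and $G(v^*)$ is bounded above and below.

The law $\nu=e^{v^*\cdot x}\mu/(ZG(v^*))$ is centered because $\nabla G(v^*)=0$. Each $P_k$ is its tilt by the slope of $\alpha_k$ minus $v^*$. Both $d\nu/d\mu$ and its inverse have bounded moments under $\mu$. Cauchy–Schwarz gives $E_\nu e^{(u\cdot x)^2/(2s^2)}\le C$, which yields the bound on $\Lambda$ since $\nu$ is centered. The covariance bound follows from
$$s^{-4}\le(E_\mu|u\cdot x|)^2\le E_\nu(u\cdot x)^2\;E_\mu[d\mu/d\nu].\qquad\square$$

**Proposition 2.2.** In case (a), $a_k=\rho_k$ is a constant softmax gate, and it is the only gate that maximizes (1).

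In case (b), let $s(x)=\log(dP_1/dP_2)$, a nonconstant affine function, and let $g_s(\rho)=\rho e^s/(\rho e^s+1-\rho)$. Then $a_1$ is the average of the $g_s(\rho_{m1})$, while $\pi_1^*=g_s(\rho_1)$. The function $g_s$ is strictly concave for $s>0$ and strictly convex for $s<0$. Therefore $E_\mu[(a_1-\pi_1^*)s]<0$. This is a directional derivative of (1) at the true gate, which is thus not a critical point. $\square$

**Proposition 2.3.** For the stated rows, $\rho_{mk}P_k=e^{\alpha_{mk}\cdot\tilde x}\nu$ and $\mu_m=Z_\alpha\nu$. So they represent the local gate and satisfy (2). Since $\nu$ is not carried by a hyperplane, every other representation has the form $\alpha_{mk}-t$. Equation (2) then says that $t$ is a critical point of the strictly convex function $E_\nu e^{t\cdot\tilde x}-t\cdot e_0$, so $t=0$. The remaining claims follow from $\rho_k=M^{-1}\sum_m\rho_{mk}$. $\square$

### A.2 A lemma on the local normalization

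Fix a machine and drop the index $m$. It has at most $1/\rho_0$ experts. Write $\xi_k=\check\alpha_k-\alpha_k$ and $\eta_k=\hat\alpha_k-\alpha_k$, and let $\eta=(\eta_k)_k$.

**Lemma A.1.** *Under A1 and A3:*

*(a) $E[\|\eta\|^8\mid\text{first half}]^{1/8}\le\Gamma(\|\xi\|+\sqrt{d/n})$;*

*(b) $\|E\eta\|\le\Gamma(\varepsilon_b+d^{3/2}\delta^2)$.*

*Proof.* The output does not depend on the representation $\check\alpha$, so we use the one in A3. Put $p=d+1$, $\omega=1/Z_\alpha$ and $\check\omega=1/Z_{\check\alpha}$. Then $\omega\mu_m=\nu$. For $k\in A_m$,
$$\omega\le\rho_0^{-1}e^{\sigma^2R^2-\theta_k\cdot x},\qquad Z_\alpha\le\sum_j\rho_{mj}e^{\theta_j\cdot x}.$$
By Hölder's inequality, every fixed moment under $\mu_m$ of $\omega$, of $e^{|u\cdot\tilde x|}$ with $\|u\|\le1$, and of $e^{\|\tilde x\|/\sqrt p}$ is at most $\Gamma$. For the last function we use Jensen's inequality in the form $E_\nu e^{c\|x\|^2/d}\le\max_iE_\nu e^{cx_i^2}$.

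*(a)* We always have $\|\eta_k\|\le2D_0$, so we may assume $\|\xi\|\le1$. Since $|\log(\check\omega/\omega)|\le\max_k|\xi_k\cdot\tilde x|$, we have $\|\check\omega-\omega\|_{L^2(\mu_m)}\le\Gamma\|\xi\|$. Hence $\nabla F(0)=\hat E[\check\omega\tilde x]-e_0$ has conditional $L^8$ norm at most $\Gamma(\|\xi\|+\sqrt{d/n})$.

The same bound holds for
$$
V=\sup_{\|u\|=1}\Big|\hat E\big[\check\omega\min\{(u\cdot\tilde x)^2,1\}\big]-E_\nu\min\{(u\cdot\tilde x)^2,1\}\Big| .
$$
Indeed, the bias is at most $\Gamma\|\xi\|$. Each summand is a 2-Lipschitz function of $\check\omega\,u\cdot\tilde x$ that vanishes at zero. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) therefore reduce the centered part to a Rademacher average of the vectors $\check\omega\tilde x$.

By the Paley–Zygmund inequality, $E_\nu\min\{(u\cdot\tilde x)^2,1\}\ge4\kappa_0$ for all unit $u$, with $\kappa_0=\kappa_0(\kappa,\sigma)>0$. Also $e^z-1-z\ge\min\{z^2,1\}/3$. So, if $V\le\kappa_0$, then $F$ is strictly convex and
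$$F(su)\ge F(0)-s\|\nabla F(0)\|+\kappa_0s^2\qquad(\|u\|=1,\ 0\le s\le1).$$
If also $\|\nabla F(0)\|<\kappa_0$, convexity gives a unique minimizer, with $\|\hat t\|\le\|\nabla F(0)\|/\kappa_0$. Projection does not increase the error, and in the remaining cases $\|\eta_k\|\le2D_0$. Thus $\|\eta\|\le\Gamma(\|\xi\|+V+\|\nabla F(0)\|)$ in all cases, which proves (a).

*(b)* Put $T=\hat E[\omega\|\tilde x\|^3e^{\|\tilde x\|/\sqrt p}]$. Let $\mathcal E$ be the event on which
$$\|\xi\|\le\frac1{2\sqrt p},\qquad V\le\kappa_0,\qquad\|\nabla F(0)\|\le\frac{\kappa_0}{2\sqrt p},\qquad T\le ET+p^{3/2}.$$
Chebyshev's inequality gives $\Pr(\mathcal E^c)\le\Gamma d\delta^2$. On $\mathcal E$ the projection is inactive, $\eta_k=\xi_k-\hat t$ has norm at most $p^{-1/2}$, and $\hat E[\tilde x/Z_{\alpha+\eta}]=e_0$.

The second derivative of $s\mapsto1/Z_{\alpha+s\eta}$ on $[0,1]$ is at most $\omega\zeta^2e^\zeta$ in absolute value, where $\zeta=\max_k|\eta_k\cdot\tilde x|$. Set $g=\hat E[\omega\tilde x]-e_0$ and $\hat H_k=\hat E[\omega\pi_{mk}\tilde x\tilde x^\top]$. Taylor's formula gives, on $\mathcal E$,
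$$\Big\|g-\sum_k\hat H_k\eta_k\Big\|\le T\|\eta\|^2\le\Gamma d^{3/2}\|\eta\|^2 .$$
The matrices $H_k=E\hat H_k$ sum to $H=E_\nu\tilde x\tilde x^\top\succeq\min(\kappa,1)I$, and $E\|\hat H_k-H_k\|_F^2\le\Gamma d^2/n$. Define
$$\ell_k=\xi_k+H^{-1}\Big(g-\sum_jH_j\xi_j\Big).$$
The last two displays and (a) give $E[\|\eta_k-\ell_k\|\mathbf 1_{\mathcal E}]\le\Gamma d^{3/2}\delta^2$. Both $\eta_k$ and $\ell_k$ have $L^2$ norm at most $\Gamma\delta$, so $\mathcal E^c$ contributes at most $\Gamma\sqrt d\,\delta^2$. Finally $\|E\ell_k\|\le\Gamma\varepsilon_b$, because $Eg=0$. $\square$

### A.3 Proof of Theorem 3.2

Let $\mathcal G=\{\max_m\|\xi_m\|<\tau/2\}$. Markov's inequality gives the stated probability. On $\mathcal G$, A2 implies that two local experts are linked exactly when they estimate the same expert. It is therefore enough to bound the averages formed with the true labels.

The errors of the averaged experts and slopes are averages of $M_k$ independent vectors. By A3 and Lemma A.1, each vector has second moment at most $\Gamma\delta^2$ and mean of norm at most $\Gamma(\varepsilon_b+d^{3/2}\delta^2)$. Jensen's inequality gives the first term of the minimum, and the bias–variance decomposition gives the second.

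The variables $e^{\hat\alpha_{mk}\cdot e_0}-e^{\alpha_{mk}\cdot e_0}$ satisfy the same two bounds, by Taylor's formula and $e^{D_0}\le\Gamma$. The intercept error is the difference of the logarithms of two averages lying in $[e^{-D_0},e^{D_0}]$. The logarithm is $\Gamma$-Lipschitz on this interval, which completes the proof. $\square$

### A.4 A lemma on short messages

**Lemma A.2.** *Let $b=(b_1,\dots,b_J)$ be a vector, divided into $J$ blocks, with law $\mathcal N(0,vI)$. Let $\mathcal M$ be a randomized function of $b$ with at most $2^{B}$ values. Let $Y^\circ=b+\mathcal N(0,I/h)$, with independent noise. Then*
$$\sum_{j}\mathrm I(\mathcal M;Y^\circ_j\mid Y^\circ_{-j})\le vhB .$$

*Proof.* Given $Y^\circ=y$, the law of $b$ is $\mathcal N(hs^2y,s^2I)$, where $s^2=v/(1+vh)$. For a message value $m$, put $f_m(y)=\Pr(\mathcal M=m\mid y)$. Differentiating the Gaussian density gives
$$\nabla\log f_m(y)=h\big(E[b\mid m,y]-E[b\mid y]\big).$$
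Conditioning on $m$ multiplies the law of $b$ by a density at most $1/f_m(y)$. A law within relative entropy $t$ of a Gaussian with covariance $s^2I$ has its mean within $s\sqrt{2t}$ of the Gaussian mean. Hence
$$\|\nabla\log f_m\|^2\le2h^2s^2\log(1/f_m).$$

The logarithmic Sobolev inequality (Gross, 1975) states that $\operatorname{Ent}f\le\frac w2E[\|\nabla f\|^2/f]$ under $\mathcal N(0,wI)$. We apply it in each block of $Y^\circ$, with $w=v+1/h$. The sum in the lemma equals $\sum_{j,m}E\operatorname{Ent}_jf_m$, so it is at most
$$wh^2s^2\sum_mE[f_m\log(1/f_m)]=vh\,\mathrm H(\mathcal M\mid Y^\circ)\le vhB.\qquad\square$$

### A.5 Proof of Theorem 4.1(ii)

Let $r$ be the largest even integer with $36r+1\le R^2$. For large $R$, we have $r\ge\max\{4,R^2/40\}$. Write $x=(z,w)$, with $z\in\{\pm1\}^{d_1}$, $w\in\mathbb R^{d_2}$, $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. Set
$$
J=4\cdot360^rKB,\qquad v=20^r/n,\qquad h=4\cdot18^rn,\qquad h_0=800/v .
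$$
With suitable constants in the theorem, the hypotheses imply
$$J\le(d/(8r))^{r/2}\qquad\text{and}\qquad n\ge C_0^{\,r}d^2J^2,\tag{3}$$
where $C_0$ is as large as we wish.

**Step 1: orthogonal functions that are locally constant.** The fraction of $r$-subsets of $[d_1]$ that meet a given one in at least $r/2$ points is at most $2^r(r/d_1)^{r/2}\le(8r/d)^{r/2}$. By (3), a greedy choice gives $r$-subsets $I_1,\dots,I_J$ whose pairwise intersections have fewer than $r/2$ points. Define
$$
u_j(z)=\prod_{i\in I_j}z_i\ \sum_{T\subset I_j,\ |T|\le r/2}\ \prod_{i\in T}(z_i-1).
$$
These functions have three properties.

- They satisfy $|u_j|\le3^r$.
- If at most $r/2$ coordinates of $z$ in $I_j$ are negative, then $u_j(z)=1$. In that case the sum contains every nonzero term in the expansion of $\prod_{i\in I_j}(1+(z_i-1))$.
- The Fourier expansion of $u_j$ involves only subsets of $I_j$ of size at least $r/2$. So, under the uniform law, the $u_j$ are orthogonal to each other and to affine functions.

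**Step 2: the prior.** Draw $j^*$ uniformly from $[J]$ and put $I=I_{j^*}$. Independently, draw $a,b_1,\dots,b_J$ i.i.d. from $\mathcal N(0,v\,\mathrm{Id}_{d_2})$, and put $g(z)=\sum_jb_ju_j(z)$. Under $\nu$, let $z$ be uniform and $w\mid z\sim\mathcal N(g(z),\mathrm{Id})$. Take
$$\theta_1=\dots=\theta_{K-1}=0,\qquad\theta_K=(6\cdot\mathbf 1_I,\ a).$$

Call $(a,b)$ *good* if $\|a\|\le10\sqrt{dv}$ and $\sum_j\|b_j\|\le100J\sqrt{dv}$. This has probability at least $0.98$. By (3), good parameters satisfy
$$\|a\|\le1,\qquad\sup_z\|g(z)\|\le1,\qquad\sqrt n\,\|a\|\sup_z\|g(z)\|\le0.01.\tag{4}$$
By Step 1, $\nu$ is centered and its covariance is at least the identity. For good parameters, Cauchy–Schwarz and Hoeffding's lemma give $\Lambda(t_1,t_2)\le\|t_1\|^2+\frac32\|t_2\|^2$. Also $\|\theta_K\|^2\le36r+1$. So good parameters give instances of $\mathcal P(d,R)$.

**Step 3: reduction to a Gaussian experiment.** Let $Q$ be the product law under which $z_i=-1$ with probability $1/(1+e^{12})$ for $i\in I$, the other coordinates being uniform. Under $P_K$, the law of $z$ is proportional to $Q(z)e^{a\cdot g(z)}$, and $w\mid z\sim\mathcal N(g(z)+a,\mathrm{Id})$.

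Replace the law of $z$ by $Q$. By Hoeffding's lemma, the relative entropy of this change is at most $\frac12\|a\|^2\sup\|g\|^2$ per observation. For good parameters, (4) and Pinsker's inequality show that the sample of machine $K$ changes by at most $0.01$ in total variation.

We now simulate the modified sample from $j^*$ and
$$Y_j=b_j+a\mathbf 1\{j=j^*\}+\mathcal N(0,\mathrm{Id}/h),\qquad U=a+\mathcal N(0,\mathrm{Id}/h_0),$$
where all the noises are independent. Draw $z^1,\dots,z^n$ from $Q$, and put $\Psi_{ij}=u_j(z^i)$ and $e_i=1-u_{j^*}(z^i)$.

Since $Q$ is at most $2^r$ times the uniform law, $E\Psi^\top\Psi/n\preceq18^r\mathrm{Id}$. The mean squared Frobenius deviation of $\Psi^\top\Psi/n$ is at most $81^rJ^2/n\le0.01$. Moreover, $Q(u_{j^*}\ne1)\le2^re^{-6r}\le200^{-r}$, so
$$E\|e\|^2\le4n\,9^r\,200^{-r}\le4/v .$$
With probability at least $0.98$ we therefore have $\|\Psi\|_{\rm op}^2\le h/2$ and $\|e\|^2\le h_0/2$.

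On this event, consider the vectors $\sum_j\Psi_{ij}Y_j+e_iU$, for $i\le n$. Given the parameters and the $z^i$, they are Gaussian with means $g(z^i)+a$. Their $d_2$ coordinates are independent, and each has covariance $\Psi\Psi^\top/h+ee^\top/h_0\preceq\mathrm{Id}_n$ across $i$. Adding Gaussian noise with the complementary covariance produces the required vectors $w^i$. The responses have a known law and are simulated independently.

Thus, for good parameters, a randomized function of $(j^*,Y,U)$ reproduces the sample of machine $K$ within total variation $0.03$.

**Step 4: the information about $a$.** Condition on the shared randomness. Let $\mathcal M$ be the messages of the first $K-1$ machines. They contain at most $KB$ bits, and their law depends on the parameters only through $b$. A Gaussian computation gives
$$\mathrm I(a;Y,U\mid j^*)\le\tfrac{d_2}2\log(2+vh_0)\le4d_2 .$$
Let $Y^\circ$ be $Y$ with the shift $a$ removed. The pair $(Y^\circ,\mathcal M)$ is independent of $(j^*,a,U)$. Hence
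$$
\mathrm I(a;\mathcal M\mid Y,U,j^*=j)\le \mathrm I(a,U,Y_j^\circ;\mathcal M\mid Y_{-j}^\circ)=\mathrm I(Y_j^\circ;\mathcal M\mid Y_{-j}^\circ).
$$
By Lemma A.2, the average over $j$ is at most $vhKB/J=1$. Therefore
$$\mathrm I(a;j^*,Y,U,\mathcal M)\le5d_2.\tag{5}$$

**Step 5: small loss determines $a$.** Fix $j^*$, and put $q_0=Q(z_I=\mathbf 1)=(1+e^{-12})^{-r}$. For good parameters, on $\{z_I=\mathbf 1\}$, the log-odds of $\pi_K^*$ equal
$$\log(2^rq_0)+a\cdot w+t,$$
where $t$ is constant in $x$ and $|t|\le\frac32+\log K$. Also $\mu\ge P_K/K$ and $P_K(z)\ge e^{-2}Q(z)$.

Take two good parameters $(a,b)$ and $(a',b')$, with pooled laws $\mu,\mu'$ and conditional densities $f,f'$. The probability of $\{y\le K-\frac12\}$ is affine in the last gate, with slope at least $1/3$ in absolute value. So the Hellinger distance between $f(\cdot|x)$ and $f'(\cdot|x)$ is at least $c$ times the difference of their last gates.

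Fix $z$ with $z_I=\mathbf 1$, and a four-dimensional subspace containing $a,a',g(z),g'(z)$. The two laws of $w$ given $z$ on machine $K$ agree on its orthogonal complement. On the unit ball of the subspace, both have density at least $c$. On this ball the logistic function has slope at least $c/(2^rq_0)$ between the two log-odds. The integral of $((a-a')\cdot w+t-t')^2$ over the ball is at least $c\|a-a'\|^2$. Summing over $z$ gives
$$
\iint\big(\sqrt f-\sqrt{f'}\big)^2dy\;d(\mu\wedge\mu')\ge c\,q_0(2^rq_0)^{-2}\|a-a'\|^2\ge c\,4^{-r}\|a-a'\|^2.\tag{6}
$$

**Conclusion.** Let $\epsilon=c_14^{-r}dv=c_15^rd/n$. Given $j^*$ and an output $\hat f$, let $S$ be the set of $a$ such that $\mathcal L(\hat f)\le\epsilon$ for some good pair $(a,b)$. For two such pairs, the left side of (6) is at most $4\epsilon$. So, for small $c_1$, the set $S$ lies in a ball of squared radius $e^{-25}d_2v$. By the chi-square lower tail, any such ball has prior mass at most $e^{-12d_2}$.

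In the simulated experiment, Fano's inequality and (5) give
$$\Pr(a\in S)\le\frac{5d_2+\log2}{12d_2}\le\frac12 .$$
In the real experiment, the parameters are thus good and the loss exceeds $\epsilon$ with probability at least $0.98-0.5-0.03=0.45$. Some instance of $\mathcal P(d,R)$ has risk at least $0.45\,c_15^rd/n$, which is at least $e^{cR^2}d/n$ for large $R$. $\square$

### A.6 A lemma on relative polynomial approximation

**Lemma A.3.** *For $L\ge2$, there is a real polynomial $q(u,v)$ of degree at most $CL\log^2L$ such that*
$$\big|q(u,v)(e^{-u}+e^{-v})-1\big|\le\tfrac12\qquad\text{on }[-L,L]^2 .$$

*Proof.* Put $s=(u+v)/2$, $z=(u-v)/2$ and $a_j=\pi(j-\frac12)$. The product formula for $\cosh$ gives
$$\frac1{e^{-u}+e^{-v}}=\frac{e^s}2\prod_{j\ge1}\Big(1+\frac{z^2}{a_j^2}\Big)^{-1}.$$
Let $J=\lceil2L\rceil$. Both $e^s$ and the product over $j>J$ are analytic on the complex disc of radius $2L$, with modulus between $e^{-CL}$ and $e^{CL}$. By Cauchy's estimates, their Taylor polynomials of degree $O(L)$ have relative error at most $1/10$ on $[-L,L]$.

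For $j\le J$, let $T_m$ be a Chebyshev polynomial of even degree $m$. The number $T_m(ia_j/L)$ is real, and
$$|T_m(ia_j/L)|=\cosh\big(m\operatorname{arsinh}(a_j/L)\big)\ge\tfrac12e^{cmj/L}.$$
This exceeds $10J$ for some even $m=m_j\le C(L/j)\log L$. The function
$$\frac{1-T_{m_j}(z/L)/T_{m_j}(ia_j/L)}{1+z^2/a_j^2}$$
is a polynomial, since its numerator vanishes at $\pm ia_j$. It approximates the $j$th factor on $[-L,L]$ with relative error at most $1/(10J)$.

The product of all these approximations has relative error below $1/2$. Its degree is at most $O(L)+\sum_{j\le J}m_j=O(L\log^2L)$. $\square$

### A.7 Proof of Theorem 4.1(i), (iii) and (iv)

Write $\alpha_k=(-\Lambda(\theta_k),\theta_k)$, so that $P_k=e^{\alpha_k\cdot\tilde x}\nu$ and these rows represent $\pi^*$. Machine $k$ computes its normalized row from one half of its sample and rounds it to precision $n^{-2}$. This gives a *pilot* $\hat\alpha_k$ of $O(d\log n)$ bits.

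With one expert there is no local gate error. So Lemma A.1(a) shows that $\eta_k=\hat\alpha_k-\alpha_k$ has $L^8$ norm at most $\Gamma\sqrt{d/n}$.

**Part (i).** The squared Hellinger distance between two mixtures of the same experts is at most that between their gates. The square root of the softmax is Lipschitz in the logits. Hence the pilot has loss at most $\Gamma\sum_k\|\eta_k\|^2$, which proves (i).

For the other parts, the hypothesis on $n$ makes each term $\Gamma d^{O(1)}n^{-\Omega(1)}$ below as small as needed. In particular, $\max_k\|\eta_k\|\le n^{-1/3}$ except with probability $\Gamma d^4n^{-4/3}\le1/n$. We condition on such a pilot. Events of probability $O(1/n)$ can be discarded, since the loss is at most 2.

**Step 1: weights.** Fix $j<k$, and put
$$W=\big(e^{-\alpha_j\cdot\tilde x}+e^{-\alpha_k\cdot\tilde x}\big)^{-1},\qquad H=H_{jk}=E_\nu[W\tilde x\tilde x^\top].$$
For unit $u$, we have $c\le(E_\nu|u\cdot\tilde x|)^2\le u^\top Hu\;E_\nu[1/W]$. Thus $\Gamma^{-1}I\preceq H\preceq\Gamma I$.

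We shall use a function $\Phi$, determined by the pilot, such that
$$\Phi=\chi W+\psi,\qquad\tfrac12\le\chi(x)\le\tfrac32,\qquad\|\psi\|_{L^{16}(\nu)}\le e^{-C_1R^2}.\tag{7}$$
The constant $C_1$ is chosen in Step 2. Let $\hat W$ be $W$ with the pilot rows in place of the true ones. Then $\|\hat W-W\|_{L^{16}(\nu)}\le\Gamma n^{-1/3}$, so $\Phi=\hat W$ satisfies (7). We use this choice for (iv).

For (iii), take $\Phi=q(\hat\alpha_j\cdot\tilde x,\hat\alpha_k\cdot\tilde x)$, with $q$ from Lemma A.3 and $L=C_2R^2\log^2R$. Its degree is at most $D=\lceil CR^2\log^4R\rceil$.

To check (7), let $s(x)=\max\{|\hat\alpha_j\cdot\tilde x|,|\hat\alpha_k\cdot\tilde x|\}$. Where $s\le L$, the ratio $\Phi/\hat W$ lies in $[\frac12,\frac32]$. Where $s>L$, Chebyshev's growth bound along lines through the origin gives $|\Phi|\le\frac32e^L(2s/L)^{\deg q}$. There we have
$$|\Phi-\hat W|\le\exp(Cs\log^2L).$$
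By A1, $\nu(s>t)\le4e^{-ct^2/R^2}$ for $t\ge L$. For large $C_2$ the ratio $L/(R^2\log^2L)$ is large, so
$$E_\nu\big[|\Phi-\hat W|^{16}\mathbf 1\{s>L\}\big]\le Ce^{-cL^2/R^2}.$$
This proves (7) when $C_2$ is large enough in terms of $C_1$.

**Step 2: one Newton step.** Let $\hat E_l$ be the average over the unused half-sample of machine $l$. Define
$$
G_l=\hat E_l\big[\Phi e^{-\hat\alpha_l\cdot\tilde x}\tilde x\big]\quad(l=j,k),\qquad
\hat H=\hat E_j\big[\Phi e^{-\hat\alpha_j\cdot\tilde x}\tilde x\tilde x^\top\big].
$$
We estimate $\gamma_{jk}=\alpha_k-\alpha_j$ by
$$\hat\gamma_{jk}=\hat\alpha_k-\hat\alpha_j+\hat H^{-1}(G_k-G_j).$$
If some $\hat H$ is not positive definite, the server returns the pilot.

Put $H_\Phi=E_\nu[\Phi\tilde x\tilde x^\top]$. By (7), $\|\Phi\|_{L^{16}(\nu)}\le\Gamma$, with $\Gamma$ independent of $C_1$. Since $EG_l=E_\nu[\Phi e^{-\eta_l\cdot\tilde x}\tilde x]$, the terms of order zero in $\eta$ cancel in $G_k-G_j$, whatever $\Phi$ is. Hence
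$$G_k-G_j=-H_\Phi(\eta_k-\eta_j)+\zeta+\varrho,\qquad E\zeta=0,\qquad\|\varrho\|\le\Gamma n^{-2/3}.$$
For large $C_1$, (7) and Hölder's inequality give $H/4\preceq H_\Phi\preceq2H$ and
$$
\tfrac n2\operatorname{Cov}\zeta\preceq E_\nu\big[(\Phi^2/W)\tilde x\tilde x^\top\big]+\Gamma n^{-1/3}I\preceq5H .
$$
Writing $\|u\|_H^2=u^\top Hu$, we obtain $E\|H_\Phi^{-1}\zeta\|_H^2\le160(d+1)/n$.

Next, $\|E\hat H-H_\Phi\|_{\rm op}\le\Gamma n^{-1/3}$. Markov's inequality with eighth moments shows that, except with probability $O(1/n)$,
$$\|\hat H-H_\Phi\|_{\rm op}\le n^{-1/4},\qquad\|\zeta\|\le n^{-1/3}.$$
On this event $H/5\preceq\hat H\preceq3H$, and
$$
\hat\gamma_{jk}-\gamma_{jk}=H_\Phi^{-1}\zeta+\hat H^{-1}\Big[(\hat H-H_\Phi)\big(\eta_k-\eta_j-H_\Phi^{-1}\zeta\big)+\varrho\Big].
$$
The second term has norm at most $\Gamma n^{-7/12}$. So, on this event, $\|\hat\gamma_{jk}-\gamma_{jk}\|\le\Gamma n^{-1/3}$, and the expectation of $\|\hat\gamma_{jk}-\gamma_{jk}\|_H^2$ over the event is at most $Cd/n$.

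**Step 3: the final gate.** The server chooses rows $\bar\alpha_k$ that minimize
$$\sum_{j<k}\|\bar\alpha_k-\bar\alpha_j-\hat\gamma_{jk}\|_{\hat H_{jk}}^2 .$$
Put $\Delta_{jk}=\bar\alpha_k-\bar\alpha_j-\gamma_{jk}$. Comparison with the true rows gives
$$\sum_{j<k}\|\Delta_{jk}\|_{H_{jk}}^2\le C\sum_{j<k}\|\hat\gamma_{jk}-\gamma_{jk}\|_{H_{jk}}^2 .$$
In particular, $\|\Delta_{jk}\|\le\Gamma n^{-1/3}$. Taylor's formula for the square root of the softmax gives
$$
\sum_k\Big(\sqrt{\pi_k(x;\bar\alpha)}-\sqrt{\pi_k^*(x)}\Big)^2\le\sum_{j<k}\Big[\tfrac12\pi_j^*\pi_k^*(\Delta_{jk}\cdot\tilde x)^2+C(\Delta_{jk}\cdot\tilde x)^4\Big].
$$
As measures, $\pi_j^*\pi_k^*\mu\le W\nu$. The risk is therefore at most $Cd/n+\Gamma n^{-4/3}\le C'd/n$.

**Step 4: the messages.** For (iv), the server broadcasts the pilot, and the machines return the $O(d^2)$ entries of the $G_l$ and $\hat H$.

For (iii), machine $l$ sends, together with its pilot, the averages $\hat E_l[e^{-\hat\alpha_l\cdot\tilde x}x^{\iota}]$ of all monomials $x^\iota$ of degree at most $D+2$. It needs nothing from the other machines to do so. There are at most $(d+1)^{D+2}$ such averages, and the server obtains $G_l$ and $\hat H$ as linear combinations of them.

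It remains to round these numbers. Clipping a number $X$ to $[-A,A]$ and rounding it to precision $1/A$ costs $O(\log A)$ bits and changes it by at most $(1+X^2)/A$.

- In (iv), $EX^2\le\Gamma$, and we take $A=n^5$.
- In (iii), $EX^2\le\Gamma(CD)^{D+2}\le d^{CD}$. Since $q$ is bounded by a constant on $[-1,1]^2$, the absolute values of its coefficients sum to at most $C^D$. Those of $\Phi$ therefore sum to at most $d^{CD}$. We take $A=n^2d^{C'D}$ with $C'$ large.

In both cases, Markov's inequality shows that rounding changes $G_l$ and $\hat H$ by at most $1/n$, except with probability $O(1/n)$. This is absorbed in the remainder of Step 2. The message lengths are $O(d^2\log n)$ in (iv) and $d^{O(D)}\log n$ in (iii). $\square$
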